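# Scale-Free Rewiring of DAGs Converges to Fisher's Logarithmic Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery algorithms are tested on scale-free directed acyclic graphs (DAGs) to see how they cope with hubs. Andrews and Kummerfeld generate such graphs by rewiring an Erdős–Rényi DAG with preferential attachment. One rewiring acts on out-degrees and another on in-degrees, and they suggest alternating the two. We ask what this alternation converges to.

For $p$ vertices and fixed average degree, we show that it converges from every input to the law that weights a DAG by the product of the factorials of its in-degrees and out-degrees. The total variation error is polynomially small in $p$. Convergence is abrupt and takes an explicit multiple of $\log p$ rewirings. The limiting degrees, increased by one, are distributed as the cycle lengths of a random permutation with a prescribed number of cycles, and they follow Fisher's logarithmic series. From an Erdős–Rényi input no power law appears at any stage, including the first.

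## 1 Introduction

A simulation study of causal discovery makes two choices: how to draw a DAG, and how to draw parameters for it. The second choice has received most of the scrutiny. The first also matters, because the cost and accuracy of many algorithms depend on the largest degrees in the graph.

Andrews and Kummerfeld (2024) address both choices. Their DAG-adaptation of the Onion (DaO) method draws the parameters. For the graph, they start from an Erdős–Rényi (ER) DAG and apply one of two rewirings. SFo-DAG keeps every in-degree and redraws parents by preferential attachment. SFi-DAG keeps every out-degree and redraws children. The aim is a power law in the redrawn degree, as in the model of Price (1976). A footnote proposes alternating the rewirings to make the two degree distributions agree.

In this paper, we determine the outcome of that alternation. Fix the average degree $\alpha>0$ and the vertex order. Define a law $\Pi$ on the DAGs with that order and $\lfloor\alpha p/2\rfloor$ edges, and a number $\lambda>0$, by

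$$
\Pi(\mathcal G)\ \propto\ \prod_{v}|\mathrm{pa}_{\mathcal G}(v)|!\;|\mathrm{ch}_{\mathcal G}(v)|!\,,
\qquad\qquad
\frac{e^\lambda-1}{\lambda}=1+\frac\alpha2 .
$$

The alternation approaches $\Pi$, and $\lambda$ determines both the degree distribution and the speed of convergence.

**Paper Organization.** The rest of this section lists our results, reviews related work, and gives the intuition. Section 2 fixes notation. Section 3 proves the tail bound and the convergence theorem. Section 4 computes the degree distributions, and Section 5 discusses consequences and limitations.

### 1.1 Contributions

The following results hold for the original algorithms, which produce no multiple edges.

1. From an ER input, both degrees have exponential tails after any number of rewirings, and the largest degree is $O(\log p)$ in probability. From an arbitrary input, the same holds after five or more alternating rewirings (Theorem 5).
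2. The alternation approaches $\Pi$ with a cutoff at $\log p/(2\log(1/\mu))$ rewirings, where $\mu\in(0,1)$ is the norm of an explicit integral operator (Theorem 13).
3. Under $\Pi$, the entire out-degree sequence, increased by one, is close in total variation to the cycle lengths of a uniform permutation with $p-1$ cycles (Theorem 13).
4. If the number of rewirings tends to infinity, however slowly, the fraction of vertices with in-degree $d$, and the fraction with out-degree $d$, tend to $(1-e^{-\lambda})^{d+1}/(\lambda(d+1))$. We also find the limit after each fixed number of rewirings of an ER input (Theorem 15).

### 1.2 Previous Work

Reisach et al. (2021, 2023) showed that simulated parameters can reveal the causal order. Ormaniec et al. (2025) and Herman et al. (2025) proposed designs that reduce such artifacts. Reisach et al. (2026) found an artifact in the random graphs themselves. These works do not analyze the rewirings, and we know of no earlier proof of their degree distributions.

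Bloem-Reddy and Orbanz (2017) study preferential attachment with prescribed vertex arrival times, building on Griffiths and Spanò (2007). This is the closest earlier work. A single rewiring with multiple edges allowed is one of their urns. The product formula in Lemma 1 and the nested urns in Lemma 2 belong to that theory. They run one urn forever. In our problem, the output of a finite urn is reversed and becomes the arrival times of the next.

Ráth (2012) studies a chain that moves one edge end at a time in an undirected multigraph. Its stationary law is an urn model; see also Janson and Warnke (2021). That chain has no order constraint. Karrer and Newman (2009) study ordered DAGs with both degree sequences prescribed.

The logarithmic series is due to Fisher et al. (1943), and Kendall (1948) derived it from population growth with immigration. We also borrow three techniques. They are the metric of Thompson (1963), the comparison of weighted sampling with and without replacement (Ben-Hamou et al., 2018), and the derivation of cutoff from concentration around a deterministic path (Barbour et al., 2022).

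### 1.3 Why Does Preferential Attachment Not Give a Power Law?

In Price's model every arriving vertex brings edges. The first vertices therefore collect edges while they have few competitors, and this advantage compounds. In an ER-DAG, vertex $i$ has about $\alpha i/p$ parents, so the early arrivals bring almost none. By the time edges arrive in quantity, the first vertex has a number of competitors proportional to $p$. Its expected degree stays bounded.

Alternating does not help. After SFo-DAG the last vertices have almost no children, and these are the vertices that SFi-DAG processes first.

## 2 Background

This section defines the rewirings and a companion process that allows multiple edges.

### 2.1 Directed Acyclic Graphs

Let $[p]=\{1,\dots,p\}$ and

$$
n=p-1,\qquad N=\lfloor \alpha p/2\rfloor,\qquad T=n+N,\qquad m=\alpha/2,\qquad M=1+m .
$$

**Convention 1.** Every graph has vertex set $[p]$ and $N$ edges, each directed from a smaller to a larger vertex. The order is not changed between rewirings. The ER-DAG is uniform among such graphs without multiple edges. We fix $\alpha$ and take $p$ large. Positive constants $c,C$ may depend on fixed parameters, but not on $p$, the input graph, or the number of rewirings.

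For $i,j\in[n]$, let $a_i$ be the in-degree of vertex $i+1$ and $b_j$ the out-degree of vertex $j$. Put

$$
X_0=0,\qquad X_i=i+a_1+\dots+a_i,\qquad Z_i=X_{i-1}+1 .
$$

Thus $X_n=T$ and $Z_i\ge i$.

### 2.2 Rewiring DAGs

SFo-DAG discards the edges and runs rounds $i=1,\dots,n$:

1. Vertex $i$ enters with weight $W_i=1$.
2. Vertex $i+1$ makes $a_i$ draws from $[i]$. Each draw is proportional to weight among the vertices not yet drawn in this round. The drawn vertex becomes a parent of $i+1$, and its weight increases by one.

During round $i$ the total weight grows from $Z_i$ to $X_i$. At the end, $W_j=1+b_j$. Write $U_j=W_1+\dots+W_j$ for the final partial sums.

The *mirror* of a graph reverses every edge and relabels $v$ as $p+1-v$. SFi-DAG is SFo-DAG conjugated by the mirror. A *pass* is SFo-DAG followed by the mirror. Marking the output of a pass by $+$, we have

$$
a^+_i=b_{n+1-i},\qquad X^+_l=T-U_{n-l}.
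$$

Let $\mathcal G_k$ be the result of $k$ passes. It is the result of $k$ alternating rewirings, mirrored when $k$ is odd. Both $\Pi$ and the ER law are mirror invariant, so neither this mirror nor the choice of first rewiring affects our results.

### 2.3 Pólya Urns

An *urn pass* is defined in the same way, except that a vertex may be drawn repeatedly within a round. It acts on multigraphs. We call the original pass *simple*.

We use two standard facts, which follow by writing out the probability of a sequence of draws. First, the draws of a Pólya urn are exchangeable. Second, urns are *nested*. Consider the urn draws made after the vertices in $[i]$ have entered, and record which of them land outside $[i]$ and where. The law of this record depends on the weights in $[i]$ only through their sum. Given the record, the draws landing in $[i]$ form a Pólya urn.

## 3 Methods

We first solve the urn chain and bound the degree tails for both kinds of pass. We then compare the two kinds of pass and study the motion of the degree sequence. The main result is Theorem 13.

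### 3.1 Rewiring with Replacement

For a multigraph with edge multiplicities $e_{uv}$, let

$$
\pi(\mathcal G)\ \propto\ \frac{\prod_i a_i!\,\prod_j b_j!}{\prod_{u<v}e_{uv}!}. \tag{1}
$$

Then $\Pi$ is $\pi$ conditioned on having no multiple edges.

**Lemma 1.** *The urn version of SFo-DAG samples from $\pi$ conditioned on the in-degrees, and $\pi$ is stationary for urn passes. Under $\pi$, the probability of $a$ is proportional to $1/(X_1\cdots X_{n-1})$. Moreover, $(1+b_1,\dots,1+b_n)$ is distributed as the cycle lengths, in order of least elements, of a uniform permutation of $[T]$ with $n$ cycles.*

*Proof.* Draws occur at the total weights $1,\dots,T-1$, except at $X_1,\dots,X_{n-1}$, where a vertex enters instead. A sequence of draws therefore has probability

$$
\frac{X_1\cdots X_{n-1}}{(T-1)!}\prod_j b_j! .
$$

Each multigraph comes from $\prod a_i!/\prod e_{uv}!$ sequences. This proves the first claim, and stationarity follows from mirror invariance.

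It also shows that the weights in (1) with in-degrees $a$ sum to $(T-1)!/\prod_{i<n}X_i$. By mirror invariance, those with out-degrees $b$ sum to

$$
\frac{(T-1)!}{\prod_{j=1}^{n-1}(T-U_j)}=\prod_{j=1}^n\frac{(T-U_{j-1}-1)!}{(T-U_j)!},\qquad U_0=0 .
$$

The $j$th factor counts the cycles of length $W_j$ through the least element not used by earlier cycles. ∎

Let $\mathrm{Max}(u,y)$ be the law of the largest element of a uniform $y$-subset of $[u]$. It gives mass $\binom{v-1}{y-1}/\binom uy$ to $v$ and has mean $y(u+1)/(y+1)$.

**Lemma 2.** *In an urn pass, $U_n=T,U_{n-1},\dots,U_1$ is a Markov chain with $U_j\sim\mathrm{Max}(U_{j+1}-1,X_j)$. Consequently, for $l<n$,*

$$
\mathbb E X_l^+=f_l(X):=T(1-e^{-z_l}),\qquad z_l=\sum_{i=n-l}^{n-1}\log(1+1/X_i). \tag{2}
$$

*Proof.* Condition on the record of draws outside $[j+1]$, which determines $U_{j+1},\dots,U_n$. After vertex $j+1$ enters, $H=U_{j+1}-X_j-1$ draws land in $[j+1]$. They form a two-color urn for $[j]$ and $\{j+1\}$, with initial weights $X_j$ and $1$. Exactly $h$ of them land in $[j]$ with probability $\binom{X_j+h-1}{X_j-1}/\binom{X_j+H}{X_j}$. This is the stated law for $U_j=X_j+h$. Taking means gives (2). ∎

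### 3.2 Degree Tails

Define $\phi_r(W)=\Gamma(W+r)/\Gamma(W)$ and

$$
w_j=\prod_{i=j}^n\frac{X_i}{Z_i}=\frac{T}{Z_j}\prod_{i=j}^{n-1}\frac{X_i}{X_i+1}. \tag{3}
$$

The sequence $w_j$ is nonincreasing. Since $X_i/Z_i\le e^{a_i/i}$, for every $j$ we have

$$
w_1\le \frac Tj\exp\Big(\sum_{i<j}\frac{a_i}{i}\Big). \tag{4}
$$

**Lemma 3.** *For either kind of pass and real $r\ge1$, the final weights satisfy*

$$
\mathbb E\sum_j\phi_r(W_j)\le\Gamma(1+r)\sum_jw_j^r,
\qquad
\mathbb E\sum_je^{W_j/(2w_1)}\le2n .
$$

*For an urn pass, also $\mathbb EW_j=w_j$ and $\mathbb Eb_j^2\le2w_1\mathbb Eb_j$.*

*Proof.* The increment $\phi_r(W+1)-\phi_r(W)=r\phi_r(W)/W$ is nondecreasing in $W$. An urn draw at total weight $t$ multiplies the mean of each $\phi_r(W_j)$ by $1+r/t\le(1+1/t)^r$. This proves the first bound term by term for urn passes, and it gives $\mathbb EW_j=w_j$. The case $r=2$ gives $\mathbb Eb_j^2\le(2w_j-1)(w_j-1)$.

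In a simple round, the first draw increases $\sum_j\phi_r(W_j)$ by the fraction $r/Z_i$ on average. Later draws increase it by no more. Indeed, given the earlier draws and the unordered pair drawn next, the heavier vertex of the pair comes first with probability at least $1/2$. The round therefore multiplies the mean by at most $1+ra_i/Z_i\le(X_i/Z_i)^r$. This proves the first bound for simple passes.

The second bound follows from $e^{\theta W}\le(1-\theta)^{-W}=\sum_{r\ge0}\theta^r\phi_r(W)/r!$ with $\theta=1/(2w_1)$. ∎

Tails are thus controlled by $w_1$, and $w_1$ is controlled by the early in-degrees. The next lemma shows that three passes make these small. Write $B_l=a_{n-l+1}+\dots+a_n$.

**Lemma 4.** *There is $\kappa\in(0,1)$ such that, for either kind of pass and any input, $\mathcal G_k$ satisfies the following.*

1. *If $k\ge1$, then with probability at least $1-n^{-2}$, $X_l\le C(l+\log n)$ for all $l$.*
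2. *If $k\ge2$, then $\mathbb EB_l\le Cn(l/n)^\kappa$ for all $l$.*
3. *If $k\ge3$, then $\mathbb E(X_l-l)\le Cl(l/n)^\kappa$ for all $l$.*

*For an ER input, all three statements hold for every $k\ge0$.*

*Proof.* The statements are trivial for $l>n/2$, so let $l\le n/2$. During a pass, let $V$ be the total weight of vertices $n-l+1,\dots,n$, counting a vertex that has not entered as $1$. Then $V$ grows from $l$ to $X_l^+$, and only in rounds $i>n-l$.

In such a round, the weight available to each draw is at least $n/4$, unless the round is simple and $a_i>n/4$. Outside that case, a draw raises $V$ with probability at most $4V/n$, so it multiplies $\mathbb E\phi_r(V)$ by at most $1+4r/n$. In the exceptional case $V$ at most doubles. For integer $r$ the round then multiplies $\phi_r(V)$ by at most $2^r\le e^{4ra_i/n}$. Hence

$$
\mathbb E\phi_r(X_l^+)\le\phi_r(l)\,e^{4rB_l/n},
\qquad\text{and in particular}\qquad
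\mathbb E(X_l^+-l)\le ClB_l/n. \tag{5}
$$

With $\theta=e^{-4N/n}/2$, the binomial series gives $\mathbb Ee^{\theta X^+_l}\le2^l$. Markov's inequality and a union bound prove statement 1. By (5), statement 2 for the input of a pass implies statement 3 for its output.

It remains to deduce statement 2 for the output from statement 1 for the input. On the event in statement 1, there is a constant $\beta\in(0,1)$ with $X_i+1\le i/\beta$ for $i\ge\log n$. By (3),

$$
w_j\le C\,\frac nj\Big(\frac{\max(j,\log n)}n\Big)^\beta .
$$

For $r=1+\beta$ this gives $\sum_jw_j^r\le Cn$. Since $W^r\le\phi_r(W)$, Lemma 3 and Hölder's inequality give

$$
\mathbb EB_l^+\le\mathbb EU_l\le l^{1-1/r}(Cn)^{1/r}.
$$

The exceptional event adds at most $Nn^{-2}$. So statement 2 holds with $\kappa=\beta/(1+\beta)$.

In an ER-DAG, $X_l-l$ is hypergeometric with mean $Nl(l+1)/(n(n+1))$, and $\mathbb Ea_i\le C$. With the Chernoff bound, this gives all three statements at $k=0$. The implications above extend them to every $k$. ∎

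Summation by parts in statement 3 gives

$$
\mathbb E\sum_{i\le j}\frac{a_i}{i}\le C(j/n)^\kappa. \tag{6}
$$

**Theorem 5.** *Suppose that the input is ER and $k\ge0$, or that the input is arbitrary and $k\ge5$. For every $\delta>0$ there is $C=C(\alpha,\delta)$ such that the following holds with probability at least $1-\delta$. For all $d$, at most $Cpe^{-d/C}$ vertices of $\mathcal G_k$ have in-degree or out-degree at least $d$. In particular, every degree is at most $C\log(Cp)$.*

*Proof.* The in-degrees and out-degrees of $\mathcal G_k$ are produced by passes $k$ and $k-1$. The inputs of these passes satisfy (6). By (4) with $j=n$, their values of $w_1$ are bounded in probability. Apply Markov's inequality to the second bound in Lemma 3. Degrees inherited directly from an ER input are hypergeometric with bounded means, so they too have bounded exponential moments. ∎

### 3.3 Rewiring without Replacement

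**Convention 2.** Put $\gamma=\kappa/20$ and fix a sufficiently small $\varepsilon>0$. We write $A\lesssim B$, or $A=\tilde O(B)$, if $|A|\le n^{K\varepsilon}B$ for large $n$, where $K$ is an absolute constant. An event holds *with high probability* (whp) if it fails with probability $O(n^{-c})$. Here $c$ may depend on $\varepsilon$.

Call an in-degree sequence *regular* if

$$
\max_ia_i\le n^\varepsilon,\qquad w_1\le n^\varepsilon,\qquad\sum_{i\le n^{0.9}}\frac{a_i}i\le n^{-\gamma}.
$$

In a regular sequence, $a_i>0$ implies $i\ge n^\gamma$, so both kinds of pass are defined. By Lemma 3, all weights in either pass stay below $n^{2\varepsilon}$, except with probability at most $2ne^{-n^\varepsilon/2}$.

**Lemma 6.** *For either kind of pass, $\mathcal G_k$ is regular whp if $k\ge4$, or if the input is ER and $k\ge0$. A sample from $\pi$ is regular whp.*

*Proof.* Let $k\ge3$. The third condition follows from (6) and Markov's inequality. Taking $j=\lceil n^{1-\varepsilon/4}\rceil$ in (4) and (6) gives $w_1\le n^{\varepsilon/2}$ whp. Lemma 3 then gives the first condition one pass later. For ER inputs the same argument starts at $k=0$, where the Chernoff bound gives the first condition. The claim for $\pi$ follows from stationarity. ∎

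An urn pass can create a multiple edge with probability bounded away from zero, so the two kinds of pass give distinguishable graphs. Their degree sequences, however, are almost identically distributed.

**Lemma 7.** *For a regular input, the laws of $b$ under the simple pass and the urn pass are within $O(n^{-c})$ in total variation.*

*Proof.* Let $H_i$ be the process whose first $i$ rounds are simple and whose later rounds are urn rounds. We compare the laws of $b$ under $H_{i-1}$ and $H_i$ and sum over $i$. They agree unless $a_i\ge2$.

Write $a=a_i$ and $Z=Z_i$. Condition on the weights $W_j$ at the start of round $i$, which we may assume are at most $n^{2\varepsilon}$. The draws $J_1,\dots,J_a$ of a simple round have density

$$
1+g(J_1,\dots,J_a)=\mathbf 1\{\text{no repeat}\}\prod_{t=1}^a\frac{Z+t-1}{Z-W_{J_1}-\dots-W_{J_{t-1}}} \tag{7}
$$

with respect to those of an urn round. Thus $g=-1$ on repeats, and $0\le g\lesssim1/Z$ otherwise. In the urn, a repeat has probability $\lesssim1/Z$. So $\mathbb Eg=0$ and $\mathbb E|g|\lesssim1/Z$. In particular, round $i$ contributes $\lesssim1/Z$ to the distance.

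To improve this bound, condition also on the record of later draws outside $[i]$. It has the same law in both processes. Let $R$ count the draws from round $i$ onward that land in $[i]$. Under $H_{i-1}$ these draws are exchangeable. The relative density of $b$ is therefore $1+\bar g$, where $\bar g$ is the average of $g(J_I)$ over ordered $a$-tuples $I$ of distinct indices in $[R]$.

For two such tuples $I,I'$, we bound $|\mathbb E[g(J_{I'})\mid J_I]|$. By exchangeability, we may treat the draws in $I$ as coming first.

- If the tuples share at least two indices, the bound is $1$. The proportion of such pairs is $\lesssim R^{-2}$.
- If they share one index, a repeat within $I'$ still has conditional probability $\lesssim1/Z$. The bound is $\lesssim1/Z$, and the proportion of such pairs is $\lesssim1/R$.
- If they are disjoint, the bound is $\lesssim Z^{-2}$. To see this, mark the $a$ units of weight added by $I$, and let copies inherit marks. Given that no draw in $I'$ is marked, $J_{I'}$ has the original urn law and $g$ has mean zero. A given draw in $I'$ is marked with probability $a/(Z+a)$. Taking that draw to come first shows that a repeat then has conditional probability $\lesssim1/Z$.

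It follows that

$$
\mathbb E\bar g^2\lesssim\frac1Z\Big(\frac1Z+\frac1R\Big)^2 .
$$

Suppose that $i>n^{0.9}$ and that at least $n^{0.9}$ draws follow round $i$. Each lands in $[i]$ with conditional probability at least $i/T$. Hence $R\ge cn^{0.8}$, except with superpolynomially small probability. Such a round contributes $\lesssim n^{-5/4}$, and together these rounds contribute $\lesssim n^{-1/4}$.

For the other rounds we use the bound $\lesssim1/Z_i$. Those with $i\le n^{0.9}$ contribute $\lesssim n^{-\gamma}$ by regularity. At most $n^{0.9}+1$ nonempty rounds are followed by fewer than $n^{0.9}$ draws. Each has $Z_i\ge N/2$, so together they contribute $\lesssim n^{-0.1}$. ∎

**Lemma 8.** *A simple pass changes $\Pi$ by $O(n^{-c})$ in total variation.*

*Proof.* Fix a regular $a$, and let $P_a$ and $Q_a$ be the urn and simple laws of the draws. Then $\mathbf 1_{\rm simple}P_a=e^{-\Lambda}Q_a$, where $\Lambda\ge0$ is the sum over rounds of the logarithm of (7). We show that $\Lambda$ is nearly constant under $Q_a$. As before, we may stop the pass if a weight exceeds $n^{2\varepsilon}$.

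Let $S_i=\sum_{j\le i}W_j(W_j+1)$ at the start of round $i$. For draw $t$ of that round, write $W_{J_t}+1=S_i/Z_i+\eta_{i,t}$. Then $\eta_{i,t}=\tilde O(1)$, and its mean given the previous draws is $\tilde O(1/Z_i)$. Expanding (7) gives

$$
\Lambda=\sum_i\Big[\binom{a_i}2\frac{S_i}{Z_i^2}+\sum_t\frac{a_i-t}{Z_i}\,\eta_{i,t}\Big]+\tilde O(n^{-\gamma}),
$$

while

$$
S_1=2,\qquad S_{i+1}=\Big(1+\frac{2a_i}{Z_i}\Big)S_i+2+2\sum_t\eta_{i,t}.
$$

Any product of the factors $1+2a_i/Z_i$ is at most $w_1^2$, and $\sum_{h>i}Z_h^{-2}\le1/Z_i$. Solving the recursion therefore gives

$$
\Lambda=\Lambda_0+\sum_{i,t}c_{i,t}\eta_{i,t}+\tilde O(n^{-\gamma}),
\qquad
0\le\Lambda_0\le w_1^2\sum_i\frac{a_i^2}{i},
$$

where $\Lambda_0$ and $c_{i,t}=\tilde O(1/Z_i)$ depend only on $a$. The drift of the middle sum and the variance of its martingale part are both $\lesssim\sum_ia_i/Z_i^2\lesssim n^{-\gamma}$. So $|\Lambda-\Lambda_0|\le n^{-c}$ whp, and

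$$
\big\|\mathbf 1_{\rm simple}P_a-P_a(\text{simple})\,Q_a\big\|_1=O(n^{-c}),
\qquad
P_a(\text{simple})=e^{-\Lambda_0}+O(n^{-c}).
$$

Average over $a\sim\pi$, using Lemmas 1 and 6. The first estimate shows that SFo-DAG changes $\Pi$ by at most $O(n^{-c})/\pi(\text{simple})$.

It remains to bound $\pi(\text{simple})$ from below. By stationarity, (6) holds under $\pi$, so $w_1$ is bounded in probability. Regard $a$ as the output of a stationary urn pass. The last bound in Lemma 3 and (6) then show that $\sum_ia_i^2/i$ is bounded in probability. Hence $\Lambda_0\le C$ with probability at least $1/2$, and $\pi(\text{simple})\ge c$. ∎

### 3.4 Degree Profiles

A *profile* is a continuous function on $(0,1)$ with $s\le x(s)\le s+m$. The profile of a graph is the linear interpolation of

$$
x(i/n)=i/n+m(X_i-i)/N .
$$

It satisfies $nx(i/n)=X_i(1+O(1/n))$. Define

$$
F(x)(s)=M\big(1-e^{-z(s)}\big),\qquad z(s)=\int_{1-s}^1\frac{dt}{x(t)},\qquad
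\operatorname{dist}(x,y)=\|\log(x/y)\|_\infty .
$$

The bounds on $x$ give $s\le F(x)(s)\le Ms$, so $F(x)$ is again a profile. Two profiles are of special interest:

$$
x_*(s)=\frac{e^{\lambda s}-1}\lambda,\qquad x_{\rm ER}(s)=s+ms^2 .
$$

Since $\log(1-e^{-\lambda t})$ is an antiderivative of $1/x_*(t)$, direct substitution gives $F(x_*)=x_*$. The rate of convergence is

$$
\mu=\sup_{g}\ \frac{\displaystyle\iint_{s+t>1}g(s)g(t)\,ds\,dt}{\displaystyle\int_0^1\frac{x_*(s)^2}{M-x_*(s)}\,g(s)^2\,ds}, \tag{8}
$$

where $g\ge0$ ranges over functions on $(0,1)$ for which the denominator is finite and positive.

**Lemma 9.** *The map $F$ does not increase $\operatorname{dist}$, and $0<\mu<1$. For every profile $x$ and $k\ge1$, $\operatorname{dist}(F^kx,x_*)\le C\mu^k$. For $k\ge0$, $\operatorname{dist}(F^kx_{\rm ER},x_*)\ge c\mu^k$.*

*Proof.* Given profiles $x,y$, let $x_\theta=x^{1-\theta}y^\theta$, and let $z_\theta$ be the corresponding integral. Differentiating in $\theta$ gives

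$$
\log\frac{F(y)(s)}{F(x)(s)}=-\int_0^1\frac{1}{e^{z_\theta(s)}-1}\int_{1-s}^1\frac{\log(y(t)/x(t))}{x_\theta(t)}\,dt\,d\theta. \tag{9}
$$

Since $z/(e^z-1)\le e^{-z/2}$, the absolute value is at most

$$
\max_\theta e^{-z_\theta(s)/2}\ \sup_{t>1-s}|\log(y(t)/x(t))| .
$$

So $F$ does not increase distances. If $x(t),y(t)\le Mt$, the first factor is at most $(1-s)^\sigma$, where $\sigma=1/(2M)$.

Let $\xi_k=\log(F^kx/x_*)$. For $k\ge1$ we have $\|\xi_k\|_\infty\le\log M$. Applying the last bound twice gives

$$
|\xi_{k+2}(s)|\le(s(1-s))^\sigma\|\xi_k\|_\infty . \tag{10}
$$

Hence $|\xi_k(s)|\le C2^{-\sigma k}(s(1-s))^\sigma$ for $k\ge3$.

Now apply (9) to the pair $x_*$ and $F^kx$, with $k\ge3$. Uniformly in $s$ and $\theta$,

$$
|z_\theta(s)-z_0(s)|\le C\int_0^1|\xi_k(t)|\,\frac{dt}t\le C2^{-\sigma k}.
$$

Also, $x_\theta$ and $F(x_\theta)$ are within distance $C2^{-\sigma k}$ of $x_*$. Using $1/(e^{z_\theta}-1)=Me^{-z_\theta}/F(x_\theta)$, we obtain

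$$
|\xi_{k+1}|\le e^{C2^{-\sigma k}}L|\xi_k|,
\qquad
Lf(s):=\frac{M-x_*(s)}{x_*(s)}\int_{1-s}^1\frac{f(t)}{x_*(t)}\,dt. \tag{11}
$$

If $\xi_k$ has constant sign, the same argument gives $|\xi_{k+1}|\ge e^{-C2^{-\sigma k}}L|\xi_k|$.

Let $\omega(ds)=ds/(M-x_*(s))$. On $L^2(\omega)$, the operator $L$ has the symmetric kernel $\ell(s,t)=\mathbf 1_{s+t>1}v(s)v(t)$, where $v=(M-x_*)/x_*$. Since $x_*(s)\ge s$ and $1-s\le M-x_*(s)\le e^\lambda(1-s)$,

$$
\int\ell(s,t)^2\,\omega(dt)\le C\Big(\frac{1-s}s\Big)^2\int_{1-s}^1\frac{1-t}{t^2}\,dt\le C(1-s).
$$

So $L$ is Hilbert–Schmidt, and $\|Lf\|_\infty\le C\|f\|_{L^2(\omega)}$. Its kernel is nonnegative, so its norm is an eigenvalue with an eigenfunction $\psi\ge0$. Substituting $f=gx_*$ in the Rayleigh quotient shows that this norm is $\mu$.

The products of the exponential factors in (11) are bounded, and $\|\xi_3\|_{L^2(\omega)}\le C$. This proves the upper bound.

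For the lower bound, $(x_*(s)-s)/s^2$ increases strictly to $m$, so $x_{\rm ER}>x_*$ on $(0,1)$. By (9), each $\xi_k$ then has a strict constant sign. The reverse of (11) gives $\langle|\xi_k|,\psi\rangle_\omega\ge c\mu^k$ for $k\ge3$. By (10), $\|\xi_k\|_\infty\ge c\|\xi_{k+2}\|_{L^2(\omega)}\ge c\mu^k$ for $k\ge1$, and the case $k=0$ is immediate. Finally, $\xi_k\to0$ forces $\mu<1$. ∎

**Lemma 10.** *If the input of an urn pass is regular and has profile $x$, then whp the output profile satisfies $\operatorname{dist}(x^+,F(x))\lesssim n^{-1/2}$.*

*Proof.* We treat the fluctuations, the means, and the interpolation in turn.

Let $\zeta_h=b_h-\mathbb E[b_h\mid U_h]$. These are martingale differences as $h$ decreases. By Lemma 2,

$$
U_j-\mathbb EU_j=-\sum_{h>j}\zeta_h\prod_{i=j}^{h-2}\frac{X_i}{X_i+1}.
$$

The coefficients are monotone in $h$ and lie in $(0,1]$. Summation by parts, Doob's inequality, Lemma 3 and (5) give

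$$
\mathbb E\max_{i\le l}(X_i^+-\mathbb EX_i^+)^2\le C\sum_{h>n-l}\mathbb Eb_h^2\le Cw_1\mathbb E(X_l^+-l)\lesssim l^2/n .
$$

For $l>n/2$, the last step uses only $X_l^+-l\le N$. Summing over dyadic values of $l$ shows that whp $|X_l^+-f_l(X)|\lesssim l/\sqrt n$ for all $l$.

Next, each term $\log(1+1/X_i)$ in (2) differs from $\int_{i/n}^{(i+1)/n}dt/x(t)$ by $\tilde O(i^{-2})$. With $j=n-l$, it follows that $|z_l-z(l/n)|\lesssim l/(jn)$. Also, $e^{-z_l}=\mathbb EU_j/T\le jw_1/T\lesssim j/n$. For $j\ge\sqrt n$ these bounds give

$$
f_l(X)=nF(x)(l/n)\,\big(1+\tilde O(1/n)\big). \tag{12}
$$

This proves the claim at the grid points with $j\ge\sqrt n$. For $s\ge1-2n^{-1/2}$, monotonicity shows that $x^+(s)$ and $F(x)(s)$ both equal $M+\tilde O(n^{-1/2})$. In the same way, (12) holds for all $l$ with error $\tilde O(n^{-1/2})$.

Finally, the derivative of $F(x)$ is $Me^{-z(s)}/x(1-s)$. It has Lipschitz constant $\lesssim1$ on $(0,2/3]$, because $x$ does. It is $\lesssim1$ for $s\le1-n^{-1/2}$, because $e^{-z(s)}\lesssim1-s$ there. So $F(x)(s)/s$ has Lipschitz constant $\lesssim1$ on that range. The function $x^+(s)/s$ is monotone on each grid cell and constant on the first. The claim therefore extends between the grid points. ∎

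Let $x_k$ be the profile after $k$ urn passes. By Lemmas 6, 9 and 10, for any input, whp

$$
\operatorname{dist}(x_k,x_*)\le C\mu^k+\tilde O(n^{-1/2})\qquad(5\le k\le\log^2n). \tag{13}
$$

In an ER-DAG, whp $X_i=i$ for all $i\le n^{1/2-\varepsilon}$. For larger $i$, Bernstein's inequality gives $X_i-i=Ni^2/n^2+\tilde O(i/\sqrt n)$ whp. So $\operatorname{dist}(x_0,x_{\rm ER})\lesssim n^{-1/2}$. For an ER input, the same lemmas then give, whp,

$$
\operatorname{dist}(x_k,F^kx_{\rm ER})\lesssim n^{-1/2}\qquad(0\le k\le\log^2n). \tag{14}
$$

### 3.5 The Limit of Alternating Rewiring

The deterministic error in (13) falls to the size of the noise at

$$
k_*=\frac{\log p}{2\log(1/\mu)} .
$$

To obtain convergence in total variation at this time, we need one more property of the transitions in Lemma 2.

**Lemma 11.** *The law $\mathrm{Max}(u,y)$ is stochastically increasing in $u$ and in $y$. If $y\le y'\le u$ and $\Delta=y'-y$, then*

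$$
\mathrm{KL}\big(\mathrm{Max}(u,y')\,\|\,\mathrm{Max}(u,y)\big)\le\frac\Delta y\,\min\Big\{1,\ \frac{(u+1)\Delta}{y'(u-y)}\Big\},
$$

*where the right side is zero if $\Delta=0$.*

*Proof.* The distribution function at $v\le u$ is $\prod_{t=0}^{y-1}(v-t)_+/(u-t)$, which gives monotonicity.

The likelihood ratio of $\mathrm{Max}(u,t+1)$ to $\mathrm{Max}(u,t)$ at $v$ is

$$
\frac{(t+1)(v-t)}{t(u-t)}\le1+\frac1t .
$$

For $y\le t<y'$, its mean under $\mathrm{Max}(u,y')$ is

$$
1+\frac{(u+1)(y'-t)}{t(y'+1)(u-t)}\le1+\frac{(u+1)\Delta}{yy'(u-y)} .
$$

Sum the logarithms over these $t$ and apply Jensen's inequality. ∎

Call a regular sequence *central* if its profile satisfies $\operatorname{dist}(x,x_*)\le n^{-1/2+K\varepsilon}$. By (13), we can fix $K$ so that every urn chain is whp central at all times from $k_0=\lceil k_*\rceil$ to $\log^2n$. In particular, a sample from $\pi$ is central whp.

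**Lemma 12.** *Fix $\delta>0$. After $k\ge(1+\delta)k_*$ urn passes from any input, the law of the in-degree sequence is within $O(n^{-c})$ of its law under $\pi$.*

*Proof.* Since $\pi$ is stationary, it suffices to compare an arbitrary input $X$ with the largest input $\tilde X_i=i+N$. By Lemmas 2 and 11, the two chains can be coupled so that they are ordered coordinatewise at every time. The order reverses at each pass. Write $\Delta_i=|X_i-\tilde X_i|$.

*Step 1: the mean difference falls below the noise.* Fix a central sequence $X^\circ$. Let $\mathcal E_k$ be the event that both chains are central at times $k_0,\dots,k$. At time $k$, put

$$
D_k(i)=\mathbb E[\Delta_i\mathbf 1_{\mathcal E_k}]/X_i^\circ .
$$

Then $D_{k_0}(i)\lesssim n^{-1/2}$.

Because the chains are ordered, the conditional mean of the next value of $\Delta_l$ is $|f_l(X)-f_l(\tilde X)|$. For $n-l\le i<n$,

$$
\Big|\frac{\partial f_l}{\partial X_i}\Big|=\frac{Te^{-z_l}}{X_i(X_i+1)} .
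$$

On a segment between central sequences, this is uniformly $1+o(1)$ times its value at $X^\circ$. By (12) and Lemma 9, $f_l(X^\circ)=(1+o(1))X_l^\circ$. Evaluate $z_l$ at $X^\circ$, and note that $z_l\ge\sum_{i=n-l}^{n-1}1/(X_i^\circ+1)\ge l/T$. We obtain

$$
D_{k+1}(l)\le\frac{1+o(1)}{e^{z_l}-1}\sum_{i=n-l}^{n-1}\frac{D_k(i)}{X_i^\circ+1}
\le(1+o(1))\,e^{-l/(2T)}\max_{i\ge n-l}D_k(i).
$$

Since $l+i\ge n$ in this maximum, two passes multiply $\max_iD_k(i)$ by at most $(1+o(1))e^{-n/(2T)}\le e^{-1/(3M)}$. At time $k_1=\lceil(1+\delta/2)k_*\rceil$ we therefore have

$$
\max_iD_{k_1}(i)\lesssim n^{-1/2-c_0}, \tag{15}
$$

where $c_0>0$ depends on $\alpha$ and $\delta$ but not on $\varepsilon$.

*Step 2: one more pass erases the difference.* Condition on the states at time $k_1$, on the event $\mathcal E_{k_1}$, and name them so that $X\le\tilde X$. By Lemmas 9 and 10, the next pass from $\tilde X$ whp satisfies

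$$
U_j=n\big(M-x_*(1-j/n)\big)+\tilde O(\sqrt n)\quad\text{for all }j. \tag{16}
$$

Stop both backward chains of Lemma 2 when (16) first fails. We bound the divergence of the stopped chain for $\tilde X$ from the stopped chain for $X$. Note that

$$
M-x_*(1-s)-x_*(s)=\frac{(e^{\lambda s}-1)(e^{\lambda(1-s)}-1)}\lambda\ge\lambda s(1-s).
$$

Let $h_j=\min(j,n-j)$, and suppose $h_j\ge n^{1/2+K'\varepsilon}$ for a large absolute constant $K'$. Before stopping, we then have

$$
U_{j+1}-1-X_j\ge ch_j,\qquad U_{j+1}\le C\tilde X_j,\qquad\Delta_j\lesssim\sqrt n .
$$

So the minimum in Lemma 11 is $\lesssim\sqrt n/h_j$. This bound is trivial for smaller $h_j$. By the chain rule, the divergence is

$$
\lesssim\sqrt n\,\sum_{j=1}^{n-1}\frac{\Delta_j}{X_jh_j}.
$$

By (15), its expectation on $\mathcal E_{k_1}$ is $\lesssim n^{-c_0}$. Choose $\varepsilon$ small in terms of $c_0$ and apply Pinsker's inequality. Removing the stopping adds at most the probability that (16) fails for $\tilde X$. The two laws at time $k_1+1$ are thus within $O(n^{-c})$, and later passes cannot increase the distance. ∎

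We can now return to the original algorithms.

**Theorem 13.** *Fix $\alpha>0$ and $\delta\in(0,1)$, and let $\mathcal G_k$ be the result of $k$ simple passes. There is $c>0$ such that the following hold.*

1. *For every input DAG and every $k\ge(1+\delta)k_*$, the total variation distance between the law of $\mathcal G_k$ and $\Pi$ is $O(p^{-c})$.*
2. *For an ER input and every $k\le(1-\delta)k_*$, this distance is $1-O(p^{-c})$.*
3. *Under $\Pi$, the law of $(1+b_1,\dots,1+b_{p-1})$ is within $O(p^{-c})$ of the law of the cycle lengths, in order of least elements, of a uniform permutation of $[N+p-1]$ with $p-1$ cycles.*

*Proof.* By Lemmas 6 and 7, the simple chain can be coupled from time $4$ with an urn chain so that whp their in-degree sequences agree for $\log^2n$ passes. For an ER input, the coupling can start at time $0$.

Let $k_2=\lceil(1+\delta/2)k_*\rceil+5$. By Lemma 12, the in-degree laws at times $k_2-1$ and $k_2$ are within $O(n^{-c})$ of the in-degree law under $\pi$, for every input. A pass uses only the in-degrees. Any two inputs therefore give laws of $\mathcal G_{k_2}$ that are within $O(n^{-c})$.

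By Lemma 8, an input drawn from $\Pi$ gives a law within $O(k_2n^{-c})$ of $\Pi$. This proves statement 1 at time $k_2$. For larger $k$, condition on $\mathcal G_{k-k_2}$.

The same comparison shows that the in-degree laws under $\Pi$ and $\pi$ are within $O(n^{-c})$. Mirror invariance and Lemma 1 give statement 3. It also follows that a sample from $\Pi$ is central whp.

For statement 2, the coupling, (14) and Lemma 9 show that whp

$$
\operatorname{dist}(x_k,x_*)\ge c\,p^{-(1-\delta)/2}-\tilde O(n^{-1/2}).
$$

If $\varepsilon$ is small in terms of $\delta$, then $\mathcal G_k$ is whp not central. ∎

**Remark 14.** The limit can be sampled without iterating. Draw a subset $\{X_1<\dots<X_{n-1}\}$ of $[T-1]$ with probability proportional to $1/\prod_iX_i$. Dynamic programming does this in $O(p^2)$ arithmetic operations. Redraw in the rare event that some $a_i>i$, and then run SFo-DAG once. By Lemma 8 and the proof above, the result is within $O(p^{-c})$ of $\Pi$.

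## 4 Evaluation of Degree Distributions

This section computes the degree distributions produced by the rewirings.

**Theorem 15.** *Fix $d\ge0$. The following limits hold in probability as $p\to\infty$.*

1. *For arbitrary inputs and any sequence $k\to\infty$, the fraction of vertices of $\mathcal G_k$ with in-degree $d$, and the fraction with out-degree $d$, tend to*
$$
\frac{(1-e^{-\lambda})^{d+1}}{\lambda(d+1)} .
$$
2. *For an ER input and fixed $k\ge1$, let $x=F^{k-1}x_{\rm ER}$ and $q(s)=x(s)/(M-F(x)(1-s))$. The fraction of the degrees produced by pass $k$ that equal $d$ tends to $\int_0^1q(s)(1-q(s))^d\,ds$. For a single rewiring, this is*
$$
\frac M\alpha\int_{M^{-2}}^1\sqrt q\,(1-q)^d\,dq. \tag{17}
$$

*Proof.* By conditioning on an earlier graph, we may assume $k\le\log^2n$. By the coupling in Theorem 13, it suffices to treat urn passes. By (13) or (14), the input profile of pass $k$ tends to $x$, where $x=x_*$ in statement 1.

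Lemma 10 then gives $X_j/U_{j+1}-q(j/n)\to0$ in probability, uniformly for $j/n$ in compact subsets of $(0,1)$. By Lemma 2, the conditional probability that $b_{j+1}=d$, given $U_{j+1},\dots,U_n$, is

$$
\binom{U_{j+1}-2-d}{X_j-1}\Big/\binom{U_{j+1}-1}{X_j}=q(j/n)\,(1-q(j/n))^d+o(1).
$$

The number of such $j$ differs from the sum of these conditional probabilities by a martingale of variance at most $n$. This gives the integral formula.

For $x=x_*$ we have $q(s)=e^{-\lambda(1-s)}$, and integration gives the limit in statement 1. The other degree is produced by pass $k-1$, to which the same argument applies. For $x=x_{\rm ER}$ we have $M-F(x)(1-s)=M^2s/(1+ms)$. Hence $q(s)=(1+ms)^2/M^2$, and a change of variables gives (17). ∎

## 5 Discussion

Alternating SFo-DAG and SFi-DAG does make the two degree distributions agree, as Andrews and Kummerfeld expected. The common distribution is a logarithmic series with an exponential tail. At their value $\alpha=10$ we have $\lambda\approx2.92$, and the probability of degree $d$ is approximately proportional to $0.946^{\,d}/(d+1)$.

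### 5.1 Insights into Previous Simulations

Formula (17) explains why a single rewiring can look scale-free. If the lower limit of integration were zero, it would be a beta integral of order $d^{-3/2}$. The actual lower limit replaces this decay by an exponential one near $d=M^2$. For $\alpha=10$ that is $d=36$, which is hard to see in graphs with 100 vertices.

The distinction matters in studies of scalability. As $p$ grows at fixed average degree, the hubs of Price's model grow like a power of $p$. The largest degrees of a rewired ER-DAG grow at most logarithmically. Good performance on these graphs is therefore limited evidence of good performance in the presence of large hubs.

### 5.2 Limitations

First, the results are asymptotic in $p$ at fixed $\alpha$. The constants are not optimized, and we give no numerical guarantee at $p=100$. Second, Theorem 13 locates the cutoff to first order but does not determine its window. Third, we keep one vertex order throughout. Sorting the graph into a source-first order before every rewiring defines a different chain, which Theorem 13 does not cover. For that variant, (4) and Lemma 3 still give an exponential tail after any pass whose input has a positive fraction of sources.

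### 5.3 Future directions

1. Determine the window and shape of the cutoff.
2. Extend the results to average degrees that grow with $p$.
3. Find a rewiring without tuning parameters whose limit has power laws in both degrees.
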